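# The Lifespan of Discounted Policy Iteration in Continuous Time and Space — A Sharp Bound and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration (PI) in continuous time and space differentiates each value function (VF) that it computes. Lee and Sutton showed that PI needs no stabilizing initial policy, under the assumption that every admissible VF is $\mathrm C^1$. We determine how many iterations discounting can guarantee without that assumption. Suppose that the problem and the initial policy are smooth, the discount rate is $\alpha$, and the policies keep trajectories bounded and separate them at exponential rate at most $\lambda\in(0,\alpha)$. Then the first $\lceil\alpha/\lambda\rceil-1$ iterations are well defined. Our main result is that this number is sharp for all $\alpha>\lambda>0$. For a planar linear quadratic regulator, we construct a smooth nonlinear initial policy, uniformly close to the optimal one, for which the next Bellman equation has no $\mathrm C^1$ solution. When $2\alpha/\lambda>4$ is not an integer, we also find an open set of initial policies, including real-analytic ones, from which PI leaves the class of locally Lipschitz policies in fewer than $2\alpha/\lambda$ iterations.

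## 1 Introduction

Policy iteration (PI) solves a control problem by repeatedly computing the value function (VF) of a policy and then acting greedily with respect to it. In continuous time and space (CTS), the greedy action depends on the gradient of the VF, so PI can continue only while its VFs are differentiable. The classical theory starts from a stabilizing policy (Kleinman, 1968; Saridis and Lee, 1979). For smooth undiscounted input-affine problems, Ehring, Azmi, and Haasdonk (2025) proved that a smooth, locally exponentially stabilizing policy produces smooth iterates forever, on suitable invariant domains.

Lee and Sutton (2021) freed PI from the stabilizing initial policy. Their differential and integral PI (DPI and IPI) start from any *admissible* policy, meaning one with a finite VF. Under discounting, bounded trajectories suffice for this. In exchange, they assume that every admissible VF is $\mathrm C^1$.

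For a single policy, the effect of instability is understood. If trajectories separate at rate $\lambda$ and rewards are discounted at rate $\alpha$, the VF is Lipschitz when $\alpha>\lambda$ and may be only Hölder continuous otherwise (Wang, Herbert, and Gao, 2023; Harder and Peitz, 2024). This suggests that sufficiently heavy discounting can replace stability. We show that it cannot: in the worst case it postpones the failure by a number of iterations that we compute exactly.

### 1.1 Main Contributions

1. For smooth data, we bound from below the number of well-defined iterations in terms of the expansion rates of the policies (Theorem 3.2). The argument is standard.
2. We prove that the bound $\lceil\alpha/\lambda\rceil-1$ is attained for all $\alpha>\lambda>0$, by a nonlinear initial policy in a planar linear quadratic regulator (LQR). The initial policy has a single saddle point. Each subsequent policy that is evaluated successfully has a globally asymptotically stable equilibrium (Theorem 4.1).
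3. For the same LQR and noninteger $2\alpha/\lambda>4$, we show that loss of local Lipschitz continuity occurs on an open set of initial policies (Theorem 4.3). It can therefore occur when the problem and the initial policy are both real-analytic.

### 1.2 Organization

Definitions are in §2, the guarantee in §3, and the counterexamples in §4, which also treats the pendulum simulated by Lee and Sutton. Conclusions are drawn in §5. The appendices contain related work (§A), the construction (§B), and the proofs (§C).

### 1.3 Notations and Terminologies

*Smooth* means $\mathrm C^\infty$, and $a_+\doteq\max\{a,0\}$. The letters $c,C$ denote positive constants that may change between occurrences. We write $A\asymp B$ for $cB\le A\le CB$.

## 2 Preliminaries

### 2.1 Policy Iteration and Its Lifespan

Consider $\dot X_t=f(X_t,U_t)$ on $\mathbb R^l$, with reward $r$ and discount factor $\gamma=e^{-\alpha}\in(0,1)$. A policy $\pi$ is a continuous state feedback. Its VF is
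$$v_\pi(x)\doteq\int_0^\infty e^{-\alpha t}\,r(X_t,\pi(X_t))\,dt,\qquad X_0=x.$$
Let $h(x,u,p)\doteq r(x,u)+p\,f(x,u)$, and let $u_*(x,p)$ maximize $h(x,\cdot,p)$.

**Assumption.** *The functions $f$, $r$, and $u_*$ are smooth.*

Starting from $\pi_0$, iteration $i=1,2,\dots$ of PI computes
$$v_i=v_{\pi_{i-1}},\qquad \pi_i(x)=u_*(x,\nabla v_i(x)).$$

**Definition.** *Iteration $i$ succeeds if the trajectories under $\pi_{i-1}$ exist uniquely for all $t\ge0$ and $v_{\pi_{i-1}}$ is finite and $\mathrm C^1$. The lifespan $L(\pi_0)\in\{0,1,\dots,\infty\}$ is the number of successful iterations before the first failure.*

A $\mathrm C^1$ VF solves the differential Bellman equation (BE)
$$\alpha v(x)=h(x,\pi(x),\nabla v(x)).\tag{1}$$
If the trajectories are unique and bounded, every $\mathrm C^1$ solution of (1), or of its integral version, equals $v_\pi$ (Lee and Sutton, 2021, §§2.2 and G.2). In that case DPI and IPI both compute the sequence above.

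### 2.2 Expansion Rate

**Definition.** *Let $\pi$ be a $\mathrm C^1$ policy under which the trajectories starting in each compact set are uniformly bounded. Its expansion rate $\Lambda(\pi)$ is the infimum of all $\mu\ge0$ such that*
$$\sup_{x\in K,\ t\ge0}e^{-\mu t}\,\|\partial X_t/\partial x\|<\infty\quad\text{for every compact }K.$$
*For any other policy, $\Lambda(\pi)\doteq\infty$.*

For example, $\Lambda(\pi)=0$ if $\pi$ is $\mathrm C^1$ and its closed loop has a globally attracting hyperbolic sink.

## 3 Guaranteed Lifespan

**Lemma 3.1 (Policy Evaluation).** *If $\pi\in\mathrm C^n$, $n\ge1$, and $n\Lambda(\pi)<\alpha$, then $v_\pi\in\mathrm C^n$.*

Policy improvement uses one derivative, which leads to the following count.

**Theorem 3.2.** *Let $\pi_0$ be smooth and $n\ge1$. Suppose that, for each $j<n$, the policy $\pi_j$ satisfies $(n-j)\Lambda(\pi_j)<\alpha$ whenever it is generated and $\mathrm C^1$. Then $L(\pi_0)\ge n$, and $v_i\in\mathrm C^{n+1-i}$ for $1\le i\le n$.*

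*In particular, if all generated $\mathrm C^1$ policies, including $\pi_0$, have expansion rate at most $\lambda\in(0,\alpha)$, then*
$$L(\pi_0)\ge\lceil\alpha/\lambda\rceil-1.\tag{2}$$

This count might seem wasteful. Policy evaluation integrates along trajectories, and integrating across a singularity restores the lost derivative. Nevertheless, (2) cannot be improved.

## 4 Case Studies

The first two studies concern the LQR
$$x=(z,y)\in\mathbb R^2,\qquad\dot z=-z,\qquad\dot y=u\in\mathbb R,\qquad r=-\tfrac12(z^2+y^2+u^2).\tag{3}$$
It is stabilizable and has a positive definite cost. If $k>0$ solves $k^2+\alpha k=1$, its optimal policy and VF are
$$\pi_*=-ky,\qquad v_*=-\frac{z^2}{2(\alpha+2)}-\frac{ky^2}{2}.$$
The optimal policy is stabilizing for every $\alpha$.

Let $\Pi_{\mathsf b}$ be the set of smooth policies $\pi$ for which $\pi-\pi_*$ and all its derivatives are bounded. We give it the topology of uniform convergence of each derivative. Its members have bounded trajectories and are admissible.

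### 4.1 Discounted LQR: the Guarantee Is Sharp

**Theorem 4.1 (Sharpness).** *Let $\alpha>\lambda>0$ and $N\doteq\lceil\alpha/\lambda\rceil-1$. For the LQR (3), there is $\pi_0\in\Pi_{\mathsf b}$, with $\sup|\pi_0-\pi_*|$ as small as desired, such that:*

**a.** *$\Lambda(\pi_0)=\lambda$;*

**b.** *iterations $1,\dots,N$ succeed, and for $1\le j<N$ the policy $\pi_j$ is $\mathrm C^1$ and has a globally attracting hyperbolic sink;*

**c.** *the BE (1) for $\pi_N$ has no solution in $\mathrm C^1(\mathbb R^2)$.*

*Hence $L(\pi_0)=\lceil\alpha/\lambda\rceil-1$.*

Taking $\lambda=\alpha/(n+1)$ gives the following consequence.

**Corollary 4.2.** *For the LQR (3), every $\gamma\in(0,1)$, and every $n\ge1$, some smooth admissible policy has lifespan exactly $n$.*

The proof also shows that all solutions under $\pi_N$ are bounded. By §2.1, IPI therefore fails at the same iteration as DPI, whatever its horizon.

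The mechanism is a relay. The saddle of $\pi_0$ puts a singularity of order $\alpha/\lambda$ into $v_1$, along its stable manifold. A trajectory of $\pi_1$ follows that curve for a short time, inherits the singularity with one derivative fewer, and carries it to earlier states. There a trajectory of $\pi_2$ takes it over, and so on. We obtain all these contacts from one initial policy by solving PI *backwards in the iteration index* (§B).

### 4.2 Discounted LQR: Breakdown on an Open Set

Contact along an arc requires exact tuning. A simple tangency survives perturbation, and it still costs half a derivative.

**Theorem 4.3 (Robustness).** *Let $\alpha,\lambda>0$, and suppose that $2\alpha/\lambda>4$ is not an integer. Put $n\doteq\lfloor2\alpha/\lambda\rfloor-2$. For the LQR (3), there is a nonempty open set $\mathcal O\subset\Pi_{\mathsf b}$, on which $\Lambda$ is as close to $\lambda$ as desired, such that for every $\pi_0\in\mathcal O$:*

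**a.** *$v_1\in\mathrm C^{\lfloor\alpha/\lambda\rfloor}$;*

**b.** *either $L(\pi_0)<n$, or one of $\pi_1,\dots,\pi_n$ is not locally Lipschitz.*

*The set $\mathcal O$ contains real-analytic policies.*

This form of failure is weaker than that in Theorem 4.1. It takes PI outside the locally Lipschitz framework that Lee and Sutton (2021, §5.3) use to ensure uniqueness of trajectories.

### 4.3 Inverted Pendulum

Case 1 of the simulations of Lee and Sutton (2021, §6) uses
$$\ddot\vartheta=-0.01\dot\vartheta+9.8\sin\vartheta-u\cos\vartheta,\qquad\gamma=0.1,\qquad\pi_0=0.$$
The reward under $\pi_0$ is $\cos\vartheta$.

**Proposition 4.4.** *For this problem, $v_{\pi_0}$ is not differentiable at the upright equilibrium. Hence $L(\pi_0)=0$.*

This is an instance of the known one-step obstruction $\alpha<\lambda$. The reported simulations fit a smooth approximator and can still be run, but the exact iteration from that policy is undefined.

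## 5 Conclusions

For smooth problems and initial policies, a discount rate $\alpha$ and an expansion bound $\lambda\in(0,\alpha)$ guarantee exactly $\lceil\alpha/\lambda\rceil-1$ iterations of PI in the worst case. No finite ratio $\alpha/\lambda$ can therefore replace the $\mathrm C^1$ assumption of the stability-free theory, even for an LQR.

Our LQR examples use nonlinear initial policies that depend on $\alpha$ and $\lambda$ and do not vanish at the origin. We do not know whether Theorem 4.3 holds with loss of $\mathrm C^1$ regularity of a VF, or whether its factor $2$ is optimal for open sets.

# Appendices

## A Highlights and Related Works

**Regularity of one VF.** Wang et al. (2023) obtain the Hölder exponent $\alpha/\lambda<1$ in discrete time, with a matching example. Harder and Peitz (2024) give continuity estimates that also cover continuous time. Proposition 4.4 and Lemma B.3 use the same mechanism. Lemma 3.1 is an elementary version of the rate condition in the $\mathrm C^r$ section theorem (Hirsch, Pugh, and Shub, 1977).

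**Regularity along PI.** Tang, Tran, and Zhang (2023, §2) observe that each iteration appears to require one more derivative of the initial data, a difficulty familiar from Nash–Moser theory. They introduce artificial viscosity to avoid it, as do Cho and Kim (2026) for discounted problems. Ehring et al. (2025) avoid it through smooth data and stabilization. We know of no earlier example in which the loss accumulates over arbitrarily many iterations from smooth data and then stops the algorithm.

## B A Reference Sequence of Policies

Fix $\alpha>\lambda>0$ and put $\beta\doteq\alpha/\lambda$. We construct a smooth reference sequence for (3), marked by bars.

### B.1 Excess Cost

Write $\pi=\pi_*+w$ and $v=v_*-E$. Since $h(x,\pi_*+w,\nabla v_*)-\alpha v_*=-w^2/2$, a policy with bounded trajectories has *excess cost*
$$E=\tfrac12\int_0^\infty e^{-\alpha t}w(X_t)^2\,dt\ge0.$$
On $z>0$ we use the coordinate $s=-\ln z$. Then $\dot s=1$, and trajectories are graphs solving $y'=\pi(s,y)$. Define
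$$\mathcal R[E]\doteq\alpha E-E_s+kyE_y+\tfrac12E_y^2,\qquad \mathcal B[w]\doteq w_s+(w-ky)w_y-(\alpha+k)w.$$
Then $\partial_y\mathcal R[E]=\mathcal B[-E_y]$, and (1) reads $\mathcal R[E]=\frac12(w+E_y)^2$. With $D_j\doteq\pi_j-\pi_{j-1}$, PI becomes
$$\mathcal R[E_j]=\tfrac12D_j^2,\qquad w_j=-\partial_yE_j.\tag{B.1}$$
Where the iterates are smooth, differentiation gives
$$(\partial_s+\pi_j\partial_y)w_{j+1}=(\alpha+k)w_{j+1}-D_{j+1}\,\partial_yw_j.\tag{B.2}$$

To compare two sequences, put $a_j\doteq w_j-\bar w_j$ and $U_{j+1}\doteq E_{j+1}-\bar E_{j+1}$. Subtracting their BEs gives
$$(\partial_s+\pi_j\partial_y)U_{j+1}=\alpha U_{j+1}-S_j,\qquad S_j\doteq a_j\big(\tfrac12a_j-\bar D_{j+1}\big).\tag{B.3}$$

### B.2 Solving PI Backwards on a Strip

Fix $M\ge1$. Put $T\doteq2M+4$ and $W_j\doteq[-2j-1,-2j]$ for $1\le j\le M+1$.

For $j\le M$, choose a closed interval or a point $I_j$ in the interior of $W_j$. Choose a smooth function $\phi_j(s)$ that vanishes on $I_j$, is negative to its left and positive to its right, and equals $\pm1$ outside $W_j$. If $I_j$ is a point, the zero is to be simple. Set $\phi_{M+1}\equiv1$. Let $\xi(s)>0$ be smooth, equal to $e^{(\alpha+k)s}$ for $s\le-2$ and to $1$ for $s\ge-1$.

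Our strip is
$$\Sigma\doteq\{s\ge-T,\ -1\le y\le H\}.$$
The height $H$ is fixed in §B.4, after which $\epsilon>0$ is taken small. Put $\epsilon_j\doteq\epsilon^{3^j}$. On the larger strip $\{s\ge-T-1,\ -2\le y\le H+1\}$, set $\bar w_{M+1}=0$ and define, for $j=M+1,\dots,1$,
$$\bar D_j\doteq\phi_j(s)\Big(\epsilon_j^2\xi(s)^2+2\int_0^y\mathcal B[\bar w_j]\,dy'\Big)^{1/2},\qquad\bar w_{j-1}\doteq\bar w_j-\bar D_j.\tag{B.4}$$
Descending induction on $j$ gives three facts.

1. We have $\bar w_j=O(\epsilon_j^3)$ in every $\mathrm C^m$ norm. Indeed, the radicand is then $\epsilon_j^2(\xi^2+O(\epsilon_j))>0$, so $\bar D_j$ is smooth and $O(\epsilon_j)=O(\epsilon_{j-1}^3)$.
2. All functions are independent of $s$ for $s\ge-1$.
3. On each $W_i$ with $i\le j$, the function $\bar w_j$ is a constant multiple of $\xi$. Indeed, this implies $\mathcal B[\bar w_j]=0$ there, and hence $\bar D_j=\epsilon_j\xi$ on $W_i$ for $i<j$.

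Now $\mathcal B[\bar w_j]=0$ on $W_j$ and $\phi_j^2=1$ elsewhere. Therefore $\bar D_j\partial_y\bar D_j=\mathcal B[\bar w_j]$. It follows that $\bar E_j\doteq\mu_j(s)-\int_0^y\bar w_j\,dy'$ satisfies (B.1), provided that
$$\alpha\mu_j-\mu_j'=\tfrac12\big(\bar D_j(s,0)^2-\bar w_j(s,0)^2\big).\tag{B.5}$$
We take the bounded solution of (B.5). Note that **$\bar D_j$ has the sign of $\phi_j$.**

### B.3 Inserting a Saddle

We redefine $\bar w_0$ for $s\ge0$, leaving $\bar w_1,\dots,\bar w_{M+1}$ unchanged on $\Sigma$.

Since $k=1/(\alpha+k)$, the number $\omega\doteq(\alpha-\lambda)^{-1}-k$ is positive. Let $\zeta$ be smooth, even, supported in $[-1,1]$, and strictly decreasing on $[0,1]$, with $\zeta(0)=1$. Define
$$\psi(y)\doteq\omega\int_y^\infty|y'|\,\zeta\big((y'+2)/\delta\big)\,dy',$$
with $\delta\in(0,\frac12)$ so small that $\alpha\sup\psi\le k^2/4$. Let $\chi$ be a smooth cutoff equal to $1$ on $[-1,H]$ and supported in $(-\frac32,H+1)$. Put
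$$e(y)\doteq\psi(y)-\chi(y)\int_0^y\bar w_1(0,y')\,dy'.$$
Then $\mathcal R[e]\ge0$ for $y\le-\frac32$, and $\mathcal R[e]=O(\epsilon_1^3)$ for $y\ge-\frac32$.

Let $g_0\doteq\frac12(\epsilon_1^2-\bar w_1(0,0)^2)$ and $g_\infty\doteq2k^2-\alpha\psi(-2)$. Choose a smooth $g(s)\ge g_0$ with $g=g_0$ for $s\le\frac12$, with $g\ge g_\infty$ for $s\ge1$, and with $g=g_\infty$ for $s\ge3$. For $s\ge0$ and all $y$, set
$$\bar D_1\doteq\big(2g+2\mathcal R[e]\big)^{1/2}>0,\qquad\bar\pi_1\doteq-ky-e',\qquad\bar\pi_0\doteq\bar\pi_1-\bar D_1.$$
We take $g$ so large on $[1,2]$ that
$$\bar\pi_0\le-3\quad\text{on }[1,2]\times[-2,1].\tag{B.6}$$
Once $\epsilon$ is small, the resulting bounds on $g$ and $|\bar w_0|$ can be taken independent of $H$ and $\epsilon$.

These definitions agree with (B.4) on $\Sigma\cap\{0\le s\le\frac12\}$. Keep (B.4) on $\Sigma\cap\{s\le0\}$. Extend $\bar w_0$ by cutoffs to the rest of $\{s<0\}$, making it zero for $s\le-T-1$. Extend it independently of $z$ to $z\le0$. This gives $\bar\pi_0\in\Pi_{\mathsf b}$.

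Recompute $\mu_1$ from (B.5), and set $\bar E_1=\mu_1+e$ for $s\ge0$. Then $\bar E_1$ is a bounded smooth solution of the BE on the forward invariant set $\Sigma\cup\{s\ge0\}$. It is therefore the excess cost of $\bar\pi_0$ there.

**Lemma B.1.** *For $z\le e^{-3}$, the policy $\bar\pi_0$ depends only on $y$. It has exactly three zeros $y_-<-2<y_+$, with negative slopes at $y_\pm$ and slope $\lambda$ at $-2$. If $\pi\in\Pi_{\mathsf b}$ is uniformly $\mathrm C^1$-close to $\bar\pi_0$, then $\Lambda(\pi)$ is the slope of $\pi(0,\cdot)$ at its middle zero.*

*Proof.* For $y\le-\frac32$, both $\bar\pi_1$ and $\bar D_1$ are positive, and
$$\bar\pi_0(\bar\pi_1+\bar D_1)=G(y)\doteq k^2y^2-2g_\infty-2\alpha\psi(y).$$
We have $G(-2)=0$ and $G'=2|y|\big(\alpha\omega\,\zeta((y+2)/\delta)-k^2\big)$. Consequently,
$$\bar\pi_0'(-2)=\frac{\alpha\omega-k^2}{k+\omega}=\alpha-\frac1{k+\omega}=\lambda.$$
The derivative $G'$ is positive on one open interval containing $-2$ and negative outside its closure. Thus every other zero with $y\le-\frac32$ has negative slope. For $y\ge-\frac32$, we have $\bar\pi_0'=-k+O(\epsilon)<0$. Since $\bar\pi_0\to\mp\infty$ as $y\to\pm\infty$, there are exactly three zeros.

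These simple zeros persist for $\pi(0,\cdot)$. Let $\mu$ exceed the middle slope. For small $|z|$, we have $\partial_y\pi\le\mu$ on small intervals around the zeros and $|\pi|\ge c$ outside them. A trajectory then crosses each complementary interval at most once. Hence, uniformly over initial states in a compact set,
$$\exp\int_\tau^t\partial_y\pi(X_{t'})\,dt'\le Ce^{\mu(t-\tau)}.$$
The variational equation is triangular, so $\Lambda(\pi)\le\mu$. Linearization at the saddle gives the reverse bound. ∎

### B.4 Invariant Regions

Let $b_0$ be the $\bar\pi_0$-trajectory that equals $-2$ for $s\ge3$. It lies on the stable manifold of the saddle. For $1\le j\le M$, let $b_j=b_{j-1}$ for $s\ge\max I_j$, and continue $b_j$ to smaller $s$ as a $\bar\pi_j$-trajectory.

Since $\bar\pi_0(s,-2)\le0$ for $s\ge1$, we have $b_0\ge-2$ there. By (B.6), $b_0(1)\ge1$. Also $\bar\pi_j(s,1)<0$ for $-T\le s\le1$, so every $b_j\ge1$ on that interval. The functions $b_j'+kb_j$ are bounded independently of $H$ and $\epsilon$. By Grönwall's inequality, we can therefore fix $H$ so that every $b_j\le H-2$ for $s\ge-T$. Define
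$$\Omega_0\doteq\{s>-T,\ b_0<y<H\},\qquad\Omega_j\doteq\{s>-T,\ \max(b_j,-1)<y<H\}\quad(j\ge1).$$

**Lemma B.2.** *For $0\le j\le M$, the set $\Omega_j$ is forward invariant under $\bar\pi_j$, and its trajectories converge to one hyperbolic sink. For $j\ge1$, we have $\Omega_j\subset\Omega_{j-1}$. Moreover, the $\bar\pi_j$-trajectory $\bar\Gamma_j$ that equals $b_j$ for $s\le\max I_j$ satisfies*
$$\bar\Gamma_j=b_{j-1}\ \text{ on }I_j,\qquad\bar\Gamma_j>b_{j-1}\ \text{ on }[-T,0]\setminus I_j.\tag{B.7}$$

*Proof.* All flows point inward on $y=H$, so the case $j=0$ follows from Lemma B.1. Let $j\ge1$. On $\Sigma$, we have $\bar\pi_j=-ky+O(\epsilon)$ in $\mathrm C^1$. Thus $\Sigma$ is invariant and its trajectories converge to one sink.

Consider $\bar\pi_j(s,b_{j-1})-b_{j-1}'$ where $b_{j-1}\ge-1$. For $s\le\max I_j$ it equals $\bar D_j$, which vanishes on $I_j$ and is negative before it. After $I_j$, it is a sum $\bar D_{i+1}+\dots+\bar D_j$ evaluated at some $s\ge\max I_{i+1}$, and is positive. All remaining claims follow from comparison for scalar ODEs. ∎

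### B.5 Creating the First Singularity

A *lower bump* is a function $a_0=\kappa\,a(y)\theta_0(s)$ with the following properties. The constant $\kappa>0$ is small. The function $a\ge0$ is smooth, nonzero, and compactly supported in $(y_-,-2)$. The cutoff $\theta_0$ equals $0$ for $s\le3$ and $1$ for $z\le e^{-4}$. An *upper bump* is defined in the same way using $(-2,y_+)$.

**Lemma B.3.** *Let $\pi_0=\bar\pi_0+a_0$. In a band of fixed width around $b_0$, for $s\ge-T$,*
$$U_1=A(s,y)\,(b_0-y)_+^\beta\ \text{ for a lower bump},\qquad U_1=A(s,y)\,(y-b_0)_+^\beta\ \text{ for an upper bump}.$$
*Here $A$ is smooth, negative, and independent of $s$ for $s\ge4$. Also, $\partial_yU_1=O(\kappa)$ uniformly on $z\le e^{-4}$.*

*Proof.* For $s\ge4$, (B.3) gives $U_1=\int_0^\infty e^{-\alpha t}S_0(X_t)\,dt$. For small $\kappa$, we have $S_0<0$ wherever $a_0>0$. Trajectories starting near $-2$ cross the bump if they start on its side, and otherwise miss it.

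On the bump's side, between $-2$ and its support, we therefore have $U_1<0$ and $\bar\pi_0U_1'=\alpha U_1$. Since $\alpha/\bar\pi_0-\beta/(y+2)$ is smooth near $-2$, the formula follows for $s\ge4$. The smooth flow transports it to $-T\le s\le4$.

Finally, $U_1=O(\kappa)$. The derivative bound follows from the formula near $-2$, because $\beta>1$. On the rest of the support of $U_1$, it follows from (B.3), because $\pi_0$ is bounded away from zero there. ∎

## C Proofs

### C.1 Proofs in §3

**Proof of Lemma 3.1.** Choose $\mu>\Lambda(\pi)$ with $n\mu<\alpha$. The closure of the forward orbit of a compact set is compact and forward invariant. On it, $\|\partial_xX_t\|\le Ce^{\mu t}$.

For $2\le m\le n$, the derivative $\partial_x^mX_t$ solves the variational equation with a source. That source consists of products of lower derivatives of total order $m$, with bounded coefficients. Induction and variation of constants give
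$$\|\partial_x^mX_t\|\le C\int_0^te^{\mu(t-\tau)}e^{m\mu\tau}\,d\tau\le Ce^{m\mu t}.$$
We may therefore differentiate the integral defining $v_\pi$ up to $n$ times, and the derivatives are continuous. ∎

**Proof of Theorem 3.2.** If $j<n$ and $\pi_j\in\mathrm C^{n-j}$, Lemma 3.1 gives $v_{j+1}\in\mathrm C^{n-j}$. Hence $\pi_{j+1}\in\mathrm C^{n-j-1}$, and induction applies. For (2), take the largest integer $n<\alpha/\lambda$. ∎

### C.2 Proof of Theorem 4.1

Use §B with $M=N$ and with every $I_j$ of positive length. Let $\pi_0=\bar\pi_0+a_0$ for a lower bump $a_0$. Lemma B.1 gives part a. Put $\theta\doteq\beta-N\in(0,1]$.

**Step 1: agreement with the reference sequence.** Suppose that $\pi_j=\bar\pi_j$ on $\Omega_j$, as holds for $j=0$. Let $E\in\mathrm C^1(\mathbb R^2)$ solve the excess-cost BE for $\pi_j$. Along a $\bar\pi_j$-trajectory in $\Omega_j$, the difference $U=E-\bar E_{j+1}$ is bounded and satisfies $U'=\alpha U$. It must vanish.

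Thus, for $j\le N$ and as long as the iterates exist,
$$E_{j+1}=\bar E_{j+1},\qquad\pi_{j+1}=\bar\pi_{j+1}\quad\text{on }\overline{\Omega_j}.\tag{C.1}$$
The first equality holds for every $\mathrm C^1$ solution of the BE.

**Step 2: the first $N$ iterations succeed.** On the invariant half-plane $z\le e^{-4}$, all $E_j$ and $\pi_j$ depend only on $y$. We claim that each generated $\pi_j$ with $1\le j\le N$ satisfies there
$$y\,\pi_j(y)<0\qquad\text{for }|y|\ge1.\tag{C.2}$$

By Lemma B.3, $w_1=|\psi'|+O(\epsilon)+O(\kappa)$, where $\kappa$ is chosen last. This gives (C.2) for $j=1$, and $\pi_1\ge|\psi'|$ on the support of $\psi'$. A trajectory crosses that support at most once, so
$$\int\psi'(y_t)^2\,dt\le\int|\psi'|\,dy=\sup\psi.$$
If $E_2$ is generated, it follows that $2\alpha E_2<k^2$ for small $\epsilon$ and $\kappa$.

Along a $\pi_j$-trajectory, (B.1) gives
$$\tfrac{d}{dt}\big(e^{-\alpha t}E_j\big)=-\tfrac12e^{-\alpha t}(w_j^2+D_j^2).$$
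Hence $E_{j+1}\le E_j$. For $j\ge2$ and $|y|\ge1$, (B.1) now yields
$$\pi_j^2=k^2y^2-2\alpha E_j+D_j^2>0.$$
By (C.1), $\pi_j=-ky+O(\epsilon)$ in $\mathrm C^1([-1,H])$. This proves (C.2) and shows that $\pi_j$ has a single zero, with negative slope.

On the whole plane, $J_j\doteq-v_j\ge-v_*$ satisfies $\dot J_j\le\alpha J_j$ under $\pi_j$. Solutions from a compact set thus remain uniformly bounded until they enter $z\le e^{-4}$, and (C.2) bounds them afterwards.

Consequently, whenever $\pi_j$ is $\mathrm C^1$, it has a globally attracting hyperbolic sink and $\Lambda(\pi_j)=0$. Since $N\lambda<\alpha$, Theorem 3.2 proves part b and gives $\pi_j\in\mathrm C^{N-j}$.

**Step 3: each contact costs one derivative.** Write $d\doteq b_{j-1}(s)-y$. We prove, for $1\le j\le N$:

> $(\mathrm P_j)$ For $s\in W_j$ and small $d>0$, the derivative $\partial_y^{N-j}a_j$ has a constant sign and magnitude $\asymp d^\theta$.

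Since $a_1=-\partial_yU_1$, Lemma B.3 gives $(\mathrm P_1)$. Assume $(\mathrm P_j)$, with $n\doteq N-j\ge1$.

By (C.1), $a_j$ vanishes just above $b_{j-1}$. Its $y$-derivatives of order less than $n$ are therefore $O(d^{1+\theta})$. For $s\in W_j$ and small $d>0$, we obtain
$$\partial_y^nS_j=-\bar D_{j+1}\,\partial_y^na_j+O(d^{1+\theta}),\qquad\partial_y^mS_j=O(d^{1+\theta})\quad(m<n).\tag{C.3}$$
Recall that $\bar D_{j+1}>0$ on $W_j$.

Let $Y(\tau)$ be the $\pi_j$-trajectory starting at $y=b_j(s)-\sigma$, where $s\in W_{j+1}$ and $\sigma>0$ is small. By (C.1), $\bar\Gamma_j$ is also a $\pi_j$-trajectory. Since $\pi_j$ is $\mathrm C^n$, up to time $-2j$ we have $\bar\Gamma_j-Y\asymp\sigma$ and $\partial_yY\asymp1$. The derivatives of $Y$ in $y$ up to order $n$ are bounded.

By (B.7), the depth $b_{j-1}-Y$ is at most $C\sigma$, is $\asymp\sigma$ on $I_j$, and is negative before $W_j$. Moreover, $(-2j,Y(-2j))\in\Omega_j$. Equations (B.3) and (C.1) give
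$$U_{j+1}(s,y)=\int_{W_j}e^{-\alpha(\tau-s)}S_j(\tau,Y(\tau))\,d\tau.$$
Differentiate $n$ times in $y$. By (C.3), the integrand has one sign and magnitude $\asymp(b_{j-1}-Y)_+^\theta$. Thus $\partial_y^nU_{j+1}$ has a constant sign and magnitude $\asymp\sigma^\theta$. Since $a_{j+1}=-\partial_yU_{j+1}$, this is $(\mathrm P_{j+1})$.

**Step 4: the next BE has no $\mathrm C^1$ solution.** Suppose that $E$ is such a solution, and put $U=E-\bar E_{N+1}$. Over $I_N$, the curves $b_N$ and $b_{N-1}$ coincide. By Step 1, $U$ vanishes just above them. Hence $U=o(d)$ as $d=b_N-y\downarrow0$, uniformly over $I_N$.

By Peano's theorem, there is a solution of $y'=\pi_N$ starting with $d=\sigma$ at the left end of $I_N$. Along it,
$$d'=\ell(s)\,d-a_N,\qquad|\ell|\le C,$$
because $b_N$ is a $\bar\pi_N$-trajectory on $I_N$. Put $K\doteq e^{C|I_N|}$. Stop the solution when $d$ leaves $(\sigma/(2K),\,2K\sigma)$, or at the right end of $I_N$.

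Integrating (B.3) up to that time gives $\int e^{-\alpha s}S_N\,ds=o(\sigma)$. By $(\mathrm P_N)$, the function $S_N$ has a constant sign and $|S_N|\asymp|a_N|$. Therefore
$$\int|a_N|\,ds=o(\sigma).$$
Variation of constants now gives $\sigma/K-o(\sigma)\le d\le K\sigma+o(\sigma)$. For small $\sigma$, the solution thus runs through all of $I_N$. But then $(\mathrm P_N)$ gives $\int|a_N|\,ds\ge c\sigma^\theta\ge c\sigma$, a contradiction. This proves part c.

Finally, for $\varrho>0$ the map $\pi(x)\mapsto\varrho\,\pi(x/\varrho)$ commutes with PI for (3), fixes $\pi_*$, and preserves $\Lambda$. It multiplies $\sup|\pi_0-\pi_*|$ by $\varrho$, which can be arbitrarily small. ∎

### C.3 Proof of Theorem 4.3

Use §B with $M=n-1\ge1$ and with every $I_j$ a point. Let $\mathcal N$ be an open neighborhood of $\bar\pi_0$ in $\Pi_{\mathsf b}$, which we shrink finitely many times. Below, *uniform* means uniform over $\mathcal N$, and *close* means as close as desired once $\mathcal N$ is small.

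For $\pi_0\in\mathcal N$, put $\lambda_0\doteq\Lambda(\pi_0)$ and redefine $\beta\doteq\alpha/\lambda_0$. By Lemma B.1, $\lambda_0$ is close to $\lambda$. Lemma 3.1 gives part a, and $2\beta$ stays in a compact subset of $(M+3,M+4)$. For $1\le j\le M+1$, set
$$\rho_j\doteq\beta-\tfrac{j+1}2,\qquad m_j\doteq M+2-j.$$
Then $2\rho_j\notin\mathbb Z$ and $m_j>\rho_j$. Also $\rho_j>1$ for $j\le M$, whereas $\rho_{M+1}<1$.

In all statements about iterates beyond $E_1$, we assume that $\pi_1,\dots,\pi_{M+1}$ are generated and locally Lipschitz. We will contradict this for $\pi_0$ in an open set $\mathcal O\subset\mathcal N$.

**Step 1: interior continuity.** View $\Omega_j$ in the $(z,y)$-plane and extend it, independently of $z$, to $z\le0$. Call the resulting open set $\hat\Omega_j$. We claim that, on each fixed compact subset of $\hat\Omega_j$, the function $E_{j+1}$ is smooth and close to $\bar E_{j+1}$ in any fixed $\mathrm C^m$ norm.

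By Lemma B.2, the reference trajectories from that subset stay in a compact subset of $\hat\Omega_j$. They enter a contracting neighborhood of their sink in bounded time. By induction, $\pi_j$ is smooth and close to $\bar\pi_j$ near these trajectories, so its flow has the same properties. The estimates in Lemma 3.1 then hold uniformly, with arbitrarily small $\mu>0$. Continuous dependence and dominated convergence prove the claim.

We next prove the following statement for $1\le j\le M+1$.

> $(\mathrm Q_j)$ There is a $\pi_{j-1}$-trajectory $\Gamma_{j-1}$, close to $b_{j-1}$ on $W_j$, such that $w_j$ is smooth on $V_j\doteq\{s\in W_j,\ \Gamma_{j-1}<y\le H-1\}$. With $\eta\doteq y-\Gamma_{j-1}(s)$, we have uniformly
> $$|\partial_y^mw_j|\le C\eta^{-(m-\rho_j)_+}\qquad(0\le m\le m_j).\tag{C.4}$$
> If $\pi_0\in\mathcal O$, then for small $\eta$ the derivative $\partial_y^{m_j}w_j$ has a constant sign and magnitude at least $c\,\eta^{\rho_j-m_j}$. This last bound need not be uniform.

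By Step 1, only small values of $\eta$ require an argument.

**Step 2: the saddle gives $(\mathrm Q_1)$.** The stable manifold of the saddle $(0,y_0)$ of $\pi_0$ is a graph $\Gamma_0(s)=y_0+O(e^{-s})$, close to $b_0$ for $s\ge-T$. Along trajectories just above it, both $\eta'/\eta$ and $\partial_y\pi_0$ equal
$$\lambda_0+O(e^{-s})+O(\eta).$$
Fix a small $\eta_1>0$. A trajectory with $0<\eta<\eta_1$ reaches $\eta=\eta_1$, and $\int\eta\,ds\le C$ up to that time. Thus, during the passage,
$$\frac{\eta(\tau)}{\eta(s)}\asymp e^{\lambda_0(\tau-s)},\qquad\Phi_m(s,\tau)\doteq\exp\int_s^\tau(m\,\partial_y\pi_0-\alpha)\asymp\Big(\frac{\eta(\tau)}{\eta(s)}\Big)^{m-\beta}.$$

These trajectories converge to the upper sink, so $E_1$ is smooth along them. Put $P_m\doteq\partial_y^mE_1$. Differentiating the BE gives
$$\tfrac{d}{ds}P_m=(\alpha-m\,\partial_y\pi_0)P_m+O\big(1+|P_1|+\dots+|P_{m-1}|\big).$$
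By Step 1, $P_m$ is uniformly bounded on $\eta=\eta_1$. Variation of constants and induction give
$$|P_m|\le C\eta^{-(m-\beta)_+}\qquad(1\le m\le M+2).$$
This is (C.4) for $j=1$.

Now take $m=M+2>\beta$ and $\nu\doteq\min\{1,m-\beta\}$. Stop instead at the first time $\tau_2$ at which $\eta=\eta_2$, where $0<\eta_2<\eta_1$. The same calculation gives
$$P_m(s)=\Phi_m(s,\tau_2)\big(P_m(\tau_2)+\mathcal E\big),\qquad|\mathcal E|\le C_0\,\eta_2^{\beta-m+\nu},$$
with $C_0$ uniform and independent of $\eta_2$.

Let $\mathcal O$ consist of those $\pi_0\in\mathcal N$ for which, for some $\eta_2$,
$$|P_m|>2C_0\,\eta_2^{\beta-m+\nu}\quad\text{on the arc }\{\eta=\eta_2,\ 0\le z\le e^T\}.$$
On this connected arc $P_m$ has one sign, so $(\mathrm Q_1)$ follows.

The arc is a compact subset of the basin of the sink. The continuity argument in Step 1 therefore shows that $\mathcal O$ is open. For a small upper bump, Lemma B.3 gives $|P_m|\asymp\eta^{\beta-m}$ as $\eta\downarrow0$. Hence $\mathcal O$ is nonempty, however small $\mathcal N$ is.

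**Step 3: the tangency persists.** Assume $(\mathrm Q_j)$ with $j\le M$. Write $w=w_j$, $q=w_{j+1}$, and $\rho=\rho_j>1$.

The bound (C.4) for $m=2$ is integrable in $\eta$. Together with Step 1, it shows that $w-\bar w_j$ and its first $y$-derivative are close to zero on all of $V_j$.

Near $\Gamma_{j-1}$ over $W_j$, the policy $\pi_{j-1}$ is smooth and close to $\bar\pi_{j-1}$. For $j\ge2$, this follows from (B.7) and Step 1. Apply (B.2) with index $j-1$ and let $\eta\downarrow0$. It shows that $s\mapsto D_j(s,\Gamma_{j-1}(s))$ is $\mathrm C^1$-close on $W_j$ to its reference counterpart. This function thus has a single zero $s_j$, which is simple and has positive slope.

Let $\Gamma_j$ be the $\pi_j$-trajectory through $(s_j,\Gamma_{j-1}(s_j))$. Along $\pi_j$-trajectories in $V_j$,
$$\eta'=D_j(s,\Gamma_{j-1}(s))+O(\eta).$$
The trajectory with $\eta(s_j)=\sigma\ge0$ small therefore satisfies, uniformly,
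$$\eta(s)\asymp\sigma+(s-s_j)^2\qquad(s\in W_j).\tag{C.5}$$

By continuous dependence, $\Gamma_j$ is close to $\bar\Gamma_j$. From $W_{j+1}$ up to $W_j$, the trajectories with small $\sigma$ lie in a compact subset of $\hat\Omega_{j-1}$, where the derivatives of $w$ are uniformly bounded. At time $-2j$ they lie in a compact subset of $\hat\Omega_j$, where the same is true of $q$. Their distance from $\Gamma_j$ is $\asymp\sigma$ throughout. For $\sigma>0$ they meet only smooth points of $w$, so $q$ is smooth along them.

Finally, subtract the reference version of (B.2) from (B.2) and apply Grönwall's inequality from time $-2j$. This shows that $q$ is close to $\bar w_{j+1}$ along these trajectories. In particular,
$$D_{j+1}\ge c>0\quad\text{along them on }W_j.\tag{C.6}$$

**Step 4: the tangency costs half a derivative.** Write $\partial=\partial_y$ and $\rho'=\rho-\frac12$. Differentiating (B.2) $m\ge1$ times gives
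$$\begin{aligned}\tfrac{d}{ds}\partial^mq={}&\big(\alpha+(m+1)(k-\partial w)\big)\partial^mq-D_{j+1}\,\partial^{m+1}w\\&-\sum_{i=2}^m\binom{m+1}i\partial^iw\,\partial^{m+1-i}q+\frac12\sum_{i=1}^m\binom{m+1}i\partial^iw\,\partial^{m+1-i}w.\end{aligned}\tag{C.7}$$
The coefficient of $\partial^mq$ is uniformly bounded. By (C.4), (C.5), and $2\rho\notin\mathbb Z$, integration along the trajectories of Step 3 gives
$$\int|\partial^iw|\,ds\le C\sigma^{-(i-1-\rho')_+}\qquad(i\le m_j).$$

We claim that $|\partial^mq|\le C\sigma^{-(m-\rho')_+}$ for $m\le m_{j+1}$. Step 3 proves this for $m=0$. Assume it for all orders below $m$, and integrate the three sources in (C.7).

- The term $D_{j+1}\partial^{m+1}w$ contributes $O(\sigma^{-(m-\rho')_+})$.
- A term of the first sum contributes $O(\sigma^{-p})$, where $p=(i-1-\rho')_++(m+1-i-\rho')_+$. Here $p\le(m-\rho')_+$, with strict inequality if $m>\rho'$.
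- Since $\rho>1$, a term of the second sum is $O(\eta^{-(m-\rho)_+})$ on $W_j$. It contributes $O(\sigma^{-(m-1-\rho')_+})$.

This proves the claim, and hence (C.4) for $j+1$.

For $m=m_{j+1}>\rho'$, both sums are of lower order. At $s\in W_{j+1}$ we therefore have
$$\partial^mq=\int_{W_j}\Phi\,D_{j+1}\,\partial^{m_j}w\,d\tau+o(\sigma^{\rho'-m}),$$
where $\Phi\asymp1$ is the integrating factor. Suppose that $\pi_0\in\mathcal O$. By $(\mathrm Q_j)$ and (C.6), the integrand has a constant sign where $\eta$ is small, and it is bounded elsewhere. By (C.5), the integral has magnitude at least
$$c\int_{|\tau-s_j|\le\sqrt\sigma}\sigma^{\rho-m-1}\,d\tau-C\ \ge\ c\,\sigma^{\rho'-m}$$
for small $\sigma$. Since $\rho'=\rho_{j+1}$, this proves $(\mathrm Q_{j+1})$.

**Step 5: conclusion.** We have $m_{M+1}=1$ and $\rho_{M+1}<1$. For $\pi_0\in\mathcal O$, statement $(\mathrm Q_{M+1})$ thus makes $\partial_y\pi_{M+1}$ unbounded on a bounded set. This contradicts local Lipschitz continuity and proves part b.

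Convolving $\pi_0-\pi_*$ with Gaussians of shrinking variance gives real-analytic policies that converge to $\pi_0$ in $\Pi_{\mathsf b}$. Hence $\mathcal O$ contains real-analytic policies. ∎

### C.4 Proof of Proposition 4.4

Here $\alpha=\ln10<2.31$ and $v_{\pi_0}(0)=1/\alpha$. The upright equilibrium is a saddle whose unstable eigenvalue solves $\lambda^2+0.01\lambda=9.8$, so $\lambda>3$.

Take a nonconstant trajectory $X_t$ on its unstable manifold. Then $\|X_{-t}\|\le Ce^{-3t}$ for $t\ge0$, and $c\doteq1/\alpha-v_{\pi_0}(X_0)>0$. Since $1-\cos\vartheta\ge0$,
$$v_{\pi_0}(0)-v_{\pi_0}(X_{-t})\ge c\,e^{-\alpha t}.$$
The difference quotients at the origin are therefore unbounded as $t\to\infty$. ∎
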